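# Learning Halfspaces from Overlapping Groups: No Fixed Focus of Attention Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with a restricted focus of attention sees the label of each example but only $k$ of its $M$ attributes. Under the uniform distribution on the Boolean cube, $k=1$ is enough to learn halfspaces to error $\varepsilon$ from quasi-polynomially many examples. Whether polynomially many suffice has been unresolved since the late 1990s. We show that they do not, for any fixed $k$: every learner needs $(1/\varepsilon)^{\Omega(\log\log(1/\varepsilon)/k^5)}$ examples. The bound holds with noise-free labels, unlimited computation and adaptively chosen attributes. The proof has parallels with a population analysis from fair classification with overlapping groups. We design the tie set of a weighted classifier so that two opposite ways of breaking the ties have almost the same statistics on every group defined by $k$ attributes.

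## 1 Introduction

Predictors are often learned from records that cannot be read in full. A patient undergoes only a few tests, and an auditor receives outcome rates for only a few attributes at a time. Ben-David and Dichterman (1998) formalized this as learning with a *restricted focus of attention* ($k$-RFA), where the learner may inspect $k$ attributes of each labeled example. In the language of algorithmic fairness, such a learner sees label rates on overlapping groups and must infer the labels of their intersections.

For general targets this is impossible. Two classifiers may agree on every coarse group and still differ on the intersections, which is the mechanism of *fairness gerrymandering* (Kearns et al., 2018). Halfspaces are an exception: by a theorem of Chow (1961), their exact rates on single-attribute groups determine them. The question is how many examples are needed when the rates must be estimated.

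Birkendorf et al. (1998) obtained a polynomial bound for halfspaces with polynomially bounded integer weights. For general halfspaces, Goldberg (2006) gave a quasi-polynomial bound. Later work (Servedio, 2007; O'Donnell and Servedio, 2011) led to the bound $\mathrm{poly}(M)\,(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$ of De et al. (2014). To our knowledge, no superpolynomial lower bound was known, even for $k=1$.

Our aim is to *decide whether some fixed number of attributes per example makes halfspaces learnable from polynomially many uniform examples.* We obtain the following.

- **Probabilistic results.** We construct two halfspaces that disagree on a $2^{-O(k^5M/\log M)}$ fraction of the cube, while their statistics on all $k$-attribute groups agree to within $2^{-\Omega(M)}$.
- **Constructions.** We realize a prescribed population as the tie set of a weighted classifier, with auxiliary attributes that reveal only local information.
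- **Statistical results.** For every fixed $k$, halfspaces are not $k$-RFA learnable from $\mathrm{poly}(M,1/\varepsilon)$ examples. A polynomial bound requires $k=\Omega((\log\log(1/\varepsilon))^{1/5})$.

Fully observed examples give sample complexity $O(M/\varepsilon)$. A bounded focus of attention therefore has a superpolynomial statistical cost.

## 2 Problem Setup and Notation

Logarithms are to base 2, $\mathbb N$ includes $0$, and $e_i$ is a standard basis vector. Circuits have fan-in two, and their size counts gates and inputs. All proofs are in the appendix.

**Group notation.** An instance is a vector $a\in\{0,1\}^M$ of attributes. The family $\mathcal G_k$ consists of the groups $g=\{a:a_I=s\}$ with $|I|\le k$ and $s\in\{0,1\}^I$. Groups with $|I|=1$ are the *independent* groups of Yang, Cisse and Koyejo (2020). Groups with $|I|=M$ are their *intersectional* groups.

**Probabilistic notation.** We write $\mathbb P$ for the uniform distribution on the cube and $\mathbb E_\Omega$ for the average over a subset $\Omega$. A halfspace is a classifier $h(a)=\mathbf 1\{H(a)>0\}$ with $H$ affine. We compare classifiers by
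$$
\operatorname{dist}(h,h')=\mathbb P(h\ne h'),\qquad
\Delta_k(h,h')=\max_{g\in\mathcal G_k}\big|\mathbb P(a\in g,\,h=1)-\mathbb P(a\in g,\,h'=1)\big| .
$$

**Learning model.** A $k$-RFA learner processes $n$ independent examples $(a,h(a))$, with $a\sim\mathbb P$, one at a time. It sees each label and then queries at most $k$ attributes of that example. Each query may depend on everything seen so far. The learner has *accuracy $\varepsilon$* if, for every target halfspace $h$, it outputs some classifier $\hat h$ with $\operatorname{dist}(\hat h,h)\le\varepsilon$ with probability at least $2/3$. The original model fixes the attributes before each example is drawn, so our lower bound also applies to it.

## 3 Indistinguishable Weighted Classifiers

Our main structural result is that gerrymandering is possible between two halfspaces, up to an exponentially small error.

**Theorem 1.** *There are absolute constants $C\ge1$ and $M_0$ such that, for all $M\ge M_0$ and $1\le k\le(\log M)^{1/5}$, there are halfspaces $h_0,h_1$ on $\{0,1\}^M$ with*
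$$
\operatorname{dist}(h_0,h_1)\ \ge\ 2^{-Ck^5M/\log M}
\qquad\text{and}\qquad
\Delta_k(h_0,h_1)\ \le\ 2^{-M/C}.
$$

The second exponent is optimal up to its constant. By Chow's theorem, distinct halfspaces have $\Delta_1>0$, and hence $\Delta_1\ge2^{-M}$.

### 3.1 Parity on the tie set implies indistinguishability

Our argument has parallels with two observations in the population analysis of Yang et al. (2020). First, the statistics of overlapping groups are linear combinations of the statistics of intersections. Second, dualizing group constraints gives a weighted classifier whose score adds one multiplier for each group containing the instance. Such a score determines the optimal prediction except at ties.

They begin with a population and solve for the multipliers. We choose the multipliers so that the tie set is a population of our own design.

**Proposition 1.** *Let $\Omega\subseteq\{0,1\}^M$ be the nonempty solution set of finitely many affine equations. Let $V$ be an affine function with $V(\Omega)\subseteq\{0,1\}$. Then there are halfspaces $h_0,h_1$ with*
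$$
\operatorname{dist}(h_0,h_1)=\mathbb P(\Omega),\qquad
\Delta_k(h_0,h_1)=\mathbb P(\Omega)\max_{g\in\mathcal G_k}\big|\mathbb E_\Omega[(2V-1)\mathbf 1_g]\big| .
$$

The maximum measures how far the acceptance rate of $V$ on a group is from $1/2$, weighted by the size of the group in $\Omega$. We therefore need a large tie set on which an affine label nearly satisfies demographic parity.

## 4 Construction

There are three obstacles.

1. An affine label can be almost uncorrelated with every attribute only if its coefficients are huge.
2. On $M_1$ attributes, a nonzero parity violation is at least $2^{-M_1}$. We need further attributes that refine the probabilities without making $\Omega$ much rarer.
3. The auxiliary attributes used to define $\Omega$ must not reveal the label.

Let $\gamma\ge1$ be an absolute integer constant, fixed in Appendix E. Let $\kappa$ be a sufficiently large integer, assume $k\le\sqrt\kappa$, and set
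$$
m=2^\kappa,\qquad r=m^\gamma,\qquad N=\kappa m/4,\qquad B=\binom N{N/2},\qquad D=2k .
$$
For large $\kappa$ we have $\log r\le m$, $\ 8D\le r$, $\ (D+1)^{D+1}\le m$, and
$$
2^N\ge B\ge 2^N/(N+1)\ge2^{N/2}\ge2^{D+1}.
$$
Below, $\mathrm{poly}(m)$ denotes a bound whose exponent depends on neither $\gamma$ nor $k$.

### 4.1 The Amplifier

The first component forces a ratio of exactly $B=2^{\Theta(m\log m)}$ using $O(m)$ equations with bounded coefficients.

**Lemma 1.** *There are vectors $y_1,\dots,y_{4m}$ with entries in $\{-2,\dots,2\}$ and a real vector $u$, all indexed by $0,\dots,2m$, and rationals $\alpha_1,\dots,\alpha_{4m}$ with $\mathrm{poly}(m)$ bits, such that*
$$
u_0=1,\quad u_{2m}=B,\quad u\cdot y_j=0\ \ \forall j,\quad \sum_j\alpha_j=0,\quad \sum_j\alpha_jy_j=Be_0-e_{2m}.
$$

We chain $r$ copies of this system. For $l\in[r]$, let $y_{l,j}$ be $y_j$ placed on coordinates $2m(l-1),\dots,2ml$ of a vector indexed by $0,\dots,2mr$. Extend $u$ by placing $B^{l-1}u$ on the same coordinates. Consecutive copies agree on the coordinate they share.

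For an integer $Q$ chosen below, put $\theta_{l,j}=\alpha_jB^{-l}/Q$. Index the pairs $(l,j)$ by $i\in[J]$, where $J=4mr$. Telescoping gives
$$
u_0=1,\qquad u\cdot y_i=0,\qquad \sum_i\theta_i=0,\qquad \sum_i\theta_iy_i=\frac{e_0-B^{-r}e_{2mr}}Q. \tag{1}
$$

### 4.2 The Population

Write $|x|=\sum_ix_i$, and let $T=\{x\in\mathbb N^J:|x|\le D\}$. We describe $x\in T$ by a sorted list of at most $D$ indices, with repetition.

We want to imitate a translation by $\theta$ by reweighting $T$. The required weights have too many digits to be imposed directly. We obtain those digits from a geometrically distributed counter $w$.

**Lemma 2.** *There are positive integers $Q$ and $Z$ with $\mathrm{poly}(m)$ bits, where $Q\ge2$ is a power of two, and a function $\rho:T\times\mathbb N\to[\frac12,\frac32]$ with the following properties.*

*(i) For every polynomial $F$ of degree at most $D$,*
$$
\sum_{x\in T}\sum_{w\ge0}B^{-w}\rho(x,w)\,F(x-\theta,w)=\sum_{x\in T}\sum_{w\ge0}B^{-w}F(x,w).
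$$

*(ii) The number $Z\rho(x,w)$ is an integer. For $w\le r$, a circuit of size $\mathrm{poly}(m)$ computes it from the list describing $x$ and the binary expansion of $w$.*

**Definition 1.** A *state* is a tuple $(v,U,x,w)$ with
$$
v\in\{0,1\},\quad U\in\{0,\dots,Q-1\}^{2D+1},\quad |U|\equiv v \pmod Q,\quad x\in T,\quad w\in\{0,\dots,r\}.
$$
Its weight is $B^{-w}$ if $v=0$ and $B^{-w}\rho(x,w)$ if $v=1$. The population $\mu$ is the distribution on states proportional to these weights. With each state we associate the vector
$$
Y=\frac{|U|-v}Q\,e_0+\sum_ix_iy_i .
$$

The entries of $Y$ are integers in $[-4D,4D]$. By (1), the label is an affine function of $(U,Y)$:
$$
v=|U|-Q\,u\cdot Y. \tag{2}
$$

The label is nevertheless almost invisible to low-order statistics. A *test* is a function $\varphi(U)\,q(Y,w)$ of the following form. The function $\varphi$ takes values in $[0,1]$ and depends on at most $D$ entries of $U$. The polynomial $q$ is a product of at most $D$ factors $\pm Y_i+b$ or $\pm w+b$, each with $|b|\le r$.

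**Proposition 2.** *Every test satisfies*
$$
\big|\mathbb E_\mu[(2v-1)\,\varphi(U)\,q(Y,w)]\big|\le3(2D+1)(2r)^DB^{-r}.
$$

### 4.3 The Mask

The last component turns a circuit into affine equations whose auxiliary variables reveal only a few of its inputs.

**Lemma 3.** *Consider a circuit of size $s$ with visible inputs $z$ and further hidden inputs. Let $\nu(z)$ be the number of hidden inputs accepted together with $z$. There is a system of affine equations in $z$ and $O(k^3s)$ further binary variables $\xi$ with the following properties.*

*(i) Each $z$ extends to exactly $c\,\nu(z)$ solutions, where $c\ge1$ does not depend on $z$.*

*(ii) For each set $I$ of at most $k$ coordinates of $\xi$, there is a set $S$ of at most $2|I|$ coordinates of $z$ such that, in a uniformly random solution, the conditional law of $\xi_I$ given $z$ depends only on $z_S$.*

### 4.4 The Tie Set

A *register* of length $L$ is a string in $\{0,1\}^L$, and its *value* is its number of ones.

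> **Construction of $(\Omega,V)$.**
>
> 1. Let $z$ consist of $U$ in binary, a register of length $8D$ with value $Y_i+4D$ for each coordinate $i$, and a register $(\sigma_1,\dots,\sigma_r)$ with value $w$.
> 2. Take a circuit whose accepted inputs encode each state with multiplicity proportional to $1$ if $v=0$, and to $\rho(x,w)$ if $v=1$. Apply Lemma 3 to it.
> 3. For each $i\in[r]$, add $N$ new attributes and the equation $t_{i,1}+\dots+t_{i,N}=\frac N2(1-\sigma_i)$.
> 4. Let $\Omega$ be the set of solutions $(z,\xi,t)$. Let $V$ be the right side of (2), read as an affine function of $z$.

An equation in Step 3 has $B$ solutions if $\sigma_i=0$ and one solution if $\sigma_i=1$. These equations supply the factor $B^{-w}$, yet each costs only a factor of at most $N+1$ in our bound on the density of $\Omega$.

**Proposition 3.** *For an absolute constant $C_1$, the construction uses at most $C_1(k^5+\kappa)mr$ attributes and satisfies*
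$$
\mathbb P(\Omega)\ge2^{-C_1k^5mr},\qquad
\max_{g\in\mathcal G_k}\big|\mathbb E_\Omega[(2V-1)\mathbf 1_g]\big|\le2^{-\kappa mr/12}.
$$

Theorem 1 follows from Propositions 1 and 3 by taking $\kappa=\Theta(\log M)$.

## 5 Sample Complexity

An accurate learner must tell the two halfspaces of Theorem 1 apart. This gives our main conclusion.

**Theorem 2.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Suppose that*
$$
\varepsilon\le\varepsilon_0,\qquad 1\le k^5\le c_0\log\log(1/\varepsilon),\qquad M\ge\log(1/\varepsilon)\log\log(1/\varepsilon).
$$
*Then every $k$-RFA learner for halfspaces on $\{0,1\}^M$ with accuracy $\varepsilon$ uses*
$$
n\ \ge\ (1/\varepsilon)^{c_0\log\log(1/\varepsilon)/k^5}
$$
*examples. In particular, there is no fixed $k$ for which the sample complexity is polynomial in $M$ and $1/\varepsilon$.*

Together with the upper bound of De et al. (2014), this shows that for every fixed $k$ the sample complexity is at most quasi-polynomial but is not polynomial. Some decay of $\varepsilon$ is necessary in such a lower bound, because their bound is polynomial in $M$ when $\varepsilon$ is constant.

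### 5.1 Additional Related Work

The closest lower bound is due to De et al. (2014). They show that polynomially accurate single-attribute statistics do not separate a halfspace from all distant *bounded functions*. That result concerns $k=1$. It gives no sample lower bound for noise-free learning, where both candidate targets must be halfspaces. Chandrasekaran et al. (2025) bypass that barrier in robust learning by using fully observed examples. Diakonikolas and Kane (2019) give $d$-RFA upper bounds for degree-$d$ polynomial threshold functions.

Cesa-Bianchi et al. (2011) show that a constant number of attributes per example suffices for norm-bounded least squares. Bullins et al. (2016) prove limits on the attainable accuracy for other losses, using specially chosen input distributions. In our setting the input distribution is uniform and known.

Several ingredients adapt existing ideas.

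- Lemma 1 is a variant of the large-weight constructions of Håstad (1994) and Alon and Vũ (1997), modified to reach a prescribed ratio.
- Lemma 3 follows the use of secret sharing in private circuits (Ishai et al., 2003) and zero-knowledge PCPs (Kilian et al., 1997).
- Proposition 2 is a form of bounded indistinguishability (Bogdanov et al., 2016).
- Merging several equations into one, and the two-point testing argument, are standard.

We prove each in the form we need.

## 6 Conclusion

We showed that halfspaces cannot be learned from polynomially many uniform examples when only a fixed number of attributes of each example can be read. The hard pair consists of two ways of breaking the ties of one weighted classifier, on a tie set where overlapping groups barely detect the choice. Our exponent does not match the upper bound of De et al. (2014), and we have not optimized the dependence on $k$. A natural next question is the smallest focus $k(\varepsilon)$ that permits polynomial sample complexity.

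# Appendix

## A Ties

*Proof of Proposition 1.* Write the equations as $E_j(a)=0$, and let $H=\sum_j\lambda_jE_j$. For each $a\notin\Omega$, the multipliers $\lambda$ with $H(a)=0$ form a hyperplane. Choose $\lambda$ outside these finitely many hyperplanes, and scale it so that $|H|>|2V-1|$ at every point of the cube outside $\Omega$. Put
$$
h_1=\mathbf 1\{H+(2V-1)>0\},\qquad h_0=\mathbf 1\{H-(2V-1)>0\}.
$$
The two halfspaces agree outside $\Omega$. On $\Omega$ we have $h_1=V$ and $h_0=1-V$. Thus $h_1-h_0=(2V-1)\mathbf 1_\Omega$, which gives both identities. ∎

## B The Amplifier

*Proof of Lemma 1.*

**The equations.** List the subsets of $[\kappa]$ as $A_1,\dots,A_m$ in order of nondecreasing size. We use $2m+1$ real variables: $p_1,\dots,p_m$, one variable $\zeta_X$ for each $X\subseteq[\kappa]$, and an output $o$. Coordinate $0$ is $p_1$ and coordinate $2m$ is $o$.

Abbreviate $s_i=\sum_{X\supseteq A_i}\zeta_X$. By Möbius inversion, $\zeta\mapsto s$ is a linear bijection. For integers $d_1,\dots,d_m\in[-m,m]$, put $\tilde d_i=\operatorname{sign}(d_i)(p_1+\dots+p_{|d_i|})$. Impose the $2m$ homogeneous equations
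$$
p_i=p_1\ \ (1<i\le m),\qquad s_1=\tilde d_1,\qquad o=s_m,
$$
$$
s_{i+1}=\tilde d_{i+1}+\sum_X(-1)^{|A_i\setminus X|}\zeta_X\quad(1\le i<m).
$$
In the variables $(p,\zeta,o)$, all coefficients lie in $\{-2,\dots,2\}$.

Expanding $(-1)^{|A\setminus X|}=\prod_{b\in A}(2\cdot\mathbf 1\{b\in X\}-1)$ turns the last family into
$$
s_{i+1}=d_{i+1}p_1+\sum_{j:\,A_j\subseteq A_i}(-1)^{|A_i\setminus A_j|}\,2^{|A_j|}s_j. \tag{3}
$$
Only indices $j\le i$ occur on the right. Hence the solutions form a line parametrized by $p_1$.

Set $p_1=1$. Then $s=Rs+d$, where $R$ is a strictly lower triangular integer matrix with entries of magnitude at most $m$. So $o=\sum_if_id_i$, where $f^\top(I-R)=e_m^\top$. In particular, the $f_i$ are integers and
$$
f_m=1,\qquad |f_j|\le m\sum_{i>j}|f_i|\quad(j<m). \tag{4}
$$

**One coefficient is large.** Let $A_{i_0}$ be the first set of size two, and take $d=e_{i_0}$. Then $s_j=0$ for $j<i_0$, and $s_{i_0}=1$. We claim that $s_{i+1}\ge2^{|A_i|-1}s_i$ for $i_0\le i<m$.

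By induction, the sequence at least doubles at each step from $i_0$ to $i$, so $\sum_{j<i}s_j\le s_i$. In (3), the coefficient of $s_i$ is $2^{|A_i|}$, and every other coefficient has magnitude at most $2^{|A_i|-1}$. The claim follows. For $\kappa\ge5$ it gives
$$
\log f_{i_0}\ge\sum_{A:\,2\le|A|<\kappa}(|A|-1)=\frac{\kappa m}2-m-\kappa+2\ge N .
$$

**Reaching $B$.** Let $G_j=m\sum_{i\ge j}|f_i|$. By downward induction on $j$, the sums $\sum_{i\ge j}f_id_i$ take every integer value in $[-G_j,G_j]$. This is clear for $j=m$. For $j<m$, (4) gives $|f_j|\le G_{j+1}$, so consecutive translates $d_jf_j+[-G_{j+1},G_{j+1}]$ overlap. Since $B\le2^N\le G_1$, some choice of $d$ gives $o=B$. Fix that choice.

Let $u$ be the solution with $p_1=1$, and let $y_1,\dots,y_{2m}$ be the coefficient vectors of the equations. They span $u^\perp$, which contains $Be_0-e_{2m}$. By Cramer's rule,
$$
Be_0-e_{2m}=\sum_{j\le2m}\alpha'_jy_j
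$$
for rationals $\alpha'_j$ with $\mathrm{poly}(m)$ bits. Finally, for $j\le2m$ set $y_{2m+j}=-y_j$, $\ \alpha_j=\alpha_j'/2$ and $\alpha_{2m+j}=-\alpha_j'/2$. ∎

## C The Population

*Proof of Lemma 2.*

**Interpolation in $x$.** For $x\in T$ and $\tau\in\mathbb R^J$, define
$$
L_x(\tau)=\binom{D-|\tau|}{D-|x|}\prod_i\binom{\tau_i}{x_i},\qquad |\tau|=\sum_i\tau_i .
$$
This polynomial has degree $D$, equals $1$ at $x$, and vanishes on the rest of $T$. The space of polynomials of degree at most $D$ has dimension $|T|$, so the $L_x$ form its Lagrange basis.

Put $\pi_x=\sum_{x'\in T}L_x(x'+\theta)$. For every $G$ of degree at most $D$, interpolating $G(\cdot-\theta)$ gives
$$
\sum_{x\in T}\pi_x\,G(x-\theta)=\sum_{x'\in T}G(x'). \tag{5}
$$
Since $\sum_i\theta_i=0$,
$$
\pi_x=\sum_{x'\in T}\binom{D-|x'|}{D-|x|}\prod_{i:\,x_i>0}\binom{x'_i+\theta_i}{x_i}. \tag{6}
$$
View (6) as a formal polynomial in the $\theta_i$ with $x_i>0$. It has degree at most $D$, constant term $1$, and at most $2^D$ monomials. Its coefficients are multiples of $1/D!$. Their magnitudes sum to at most $|T|(D+1)^D\le((J+1)(D+1))^D$.

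Let $A=\max(1,\max_j|\alpha_j|)$. Let $Q$ be the least power of two with
$$
Q\ge2A(D+1)\big(2D(D+1)(J+1)rB\big)^D .
$$
Substitute $\theta_{l,j}=(\alpha_j/Q)B^{-l}$ in (6), and collect the displayed powers of $B^{-1}$. This gives
$$
\pi_x=1+\sum_{t=1}^{Dr}\beta_{x,t}B^{-t},\qquad
\sum_t|\beta_{x,t}|\le\frac AQ\big((J+1)(D+1)\big)^D, \tag{7}
$$
with at most $2^D$ nonzero terms.

**Extrapolation in $w$.** For $1\le t\le Dr$ and $0\le i\le D$, define
$$
\ell_{t,i}=\prod_{0\le j\le D,\ j\ne i}\frac{t+j}{j-i},\qquad
\psi_t(w)=\sum_{i=0}^D\ell_{t,i}\,B^i\,\mathbf 1\{w\ge t+i\}.
$$
For univariate $G$ of degree at most $D$, Lagrange's formula gives $\sum_i\ell_{t,i}G(w+t+i)=G(w)$. Therefore
$$
\sum_{w\ge0}B^{-w}\psi_t(w)G(w)
=B^{-t}\sum_{w\ge0}B^{-w}\sum_i\ell_{t,i}G(w+t+i)
=B^{-t}\sum_{w\ge0}B^{-w}G(w). \tag{8}
$$
Also $|\psi_t|\le(D+1)(2DrB)^D$.

**The weights.** Define
$$
\rho(x,w)=1+\sum_t\beta_{x,t}\psi_t(w).
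$$
By (7) and the choice of $Q$, we have $|\rho-1|\le\frac12$. By (8) and (7), the left side of (i) equals
$$
\sum_{w\ge0}B^{-w}\sum_{x\in T}\pi_xF(x-\theta,w).
$$
Now (5) proves (i).

For (ii), let $Q_0$ be the least common denominator of the $\alpha_j$, and put $Z=(D!)^2(QQ_0)^D$. Each $\ell_{t,i}$ is a multiple of $1/D!$, so $Z\rho$ is an integer. Both $Q$ and $Z$ have $\mathrm{poly}(m)$ bits, because $\log r\le m$.

To compute the coefficients of (6), group the points $x'$ by $|x'|$ and by their restriction to the support of $x$. There are at most $(D+1)^{D+1}\le m$ classes. The size of each is a binomial coefficient with lower index at most $D$ and upper index at most $J+D$. The nonzero $\beta_{x,t}$ and the corresponding $\psi_t(w)$ then take $\mathrm{poly}(m)$ operations on numbers with $\mathrm{poly}(m)$ bits. The number $B^{-t}$ is never computed. This algorithm gives a circuit of size $\mathrm{poly}(m)$. ∎

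*Proof of Proposition 2.*

**An exact identity.** Put $Y'=Y+vB^{-r}e_{2mr}/Q$. By (1),
$$
Y'=\frac{|U|}Q\,e_0+\sum_i(x_i-v\theta_i)\,y_i .
$$
Consider the weighted sum of $(2v-1)\varphi(U)q(Y',w)$ over all states, with $w$ now ranging over all of $\mathbb N$. Fix $(v,U)$ and sum over $(x,w)$. For $v=0$ by definition, and for $v=1$ by Lemma 2(i), the result is $(2v-1)\varphi(U)\Phi(U)$, where
$$
\Phi(U)=\sum_{x\in T}\sum_{w\ge0}B^{-w}\,q\Big(\frac{|U|}Qe_0+\sum_ix_iy_i,\ w\Big).
$$

The function $\Phi$ is a polynomial of degree at most $D$ that does not depend on $v$. Hence $\varphi\Phi$ is a sum of functions, each depending on at most $2D$ entries of $U$. For either value of $v$, every assignment to $2D$ entries has exactly one completion with $|U|\equiv v\pmod Q$. The contributions of $v=0$ and $v=1$ therefore cancel exactly.

**The error.** It remains to restore $Y$ and drop the terms with $w>r$. Every factor of $q$ has magnitude at most $2\max(r,w)$, both at $Y$ and at $Y'$. For $w\le r$, this gives
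$$
|q(Y,w)-q(Y',w)|\le D(2r)^DB^{-r}.
$$
For the dropped terms, $2^D/B\le\frac12$ gives
$$
\sum_{w>r}B^{-w}(2w)^D\le(2r)^DB^{-r}.
$$
Since $\rho\le\frac32$ and $\sum_wB^{-w}\le2$, each triple $(v,U,x)$ contributes an error of at most $\frac32(2D+1)(2r)^DB^{-r}$.

There are $2Q^{2D}|T|$ triples. The states with $v=w=0$ already have total weight $Q^{2D}|T|$. Dividing by the total weight proves the claim. ∎

## D The Mask

*Proof of Lemma 3.*

**The system.** Treat the gate values as additional hidden variables. Acceptance becomes a system of $O(s)$ equations over $\mathbb F_2$, each with $O(1)$ monomials of degree at most two. For each $z$, this system has $\nu(z)$ solutions.

Replace each hidden variable by the sum of $2k+1$ new variables, called its *shares*, and expand. Each equation becomes $b_1+\dots+b_p=0$, where $p=O(k^2)$. Each $b_i$ is a constant or a product of at most two variables, taken from $z$ and the shares. Pad with zero terms so that $p\ge k+1$.

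Replace each such equation by a new $p\times(k+1)$ binary matrix, subject to two kinds of conditions: row $i$ has parity $b_i$, and every column has parity $0$. There are $2^{(p-1)k}$ such matrices if the equation holds, and none otherwise.

Finally, express these conditions over the integers.

- For a product of bits $b',b''$, use $b'+b''=2c'+c''$ with new bits $c',c''$. Then $c'=b'b''$.
- To say that a sum of bits is even, equate it to twice an integer written in binary with $O(\log(k+1))$ new bits.

All these auxiliary bits are uniquely determined. Those of a row are functions of that row and of the variables in its term $b_i$. Those of a column are functions of that column.

There are $O(k^3s)$ new variables in total. Each step multiplies the number of solutions by a constant independent of $z$, which proves (i).

**Locality.** Each coordinate in $I$ is a share, a matrix entry, or an auxiliary bit. For a matrix entry, mark its row. For an auxiliary bit, mark the row or column to which it belongs. At most $k$ rows and columns are marked in total, so every matrix has an unmarked row and an unmarked column.

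Condition on $z$ and on all the shares. The matrices are then independent. In each matrix, delete one unmarked row and one unmarked column. The remaining entries are independent uniform bits. The missing entry of a marked column is determined by these bits. The missing entry of a marked row $i$ is determined by these bits and $b_i$.

Thus the conditional law of $\xi_I$ depends only on the shares in $I$ and on the variables in the terms of the marked rows. These form a fixed set of at most $2|I|$ variables. Let $S$ consist of those that belong to $z$.

Given $z$ and the values of the hidden variables, any $2k$ shares are independent and uniform. Averaging over the shares therefore leaves a law that depends only on $z_S$. ∎

## E The Tie Set

*Proof of Proposition 3.*

**The circuit.** A *pad* for a register of length $L$ and value $j$ is a list of integers $(b_1,\dots,b_L)$ with
$$
1\le b_i\le i\ \ \text{for } i\le j,\qquad 1\le b_i\le i-j\ \ \text{for } i>j.
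$$
There are $j!(L-j)!$ pads. So every value $j$ is represented by exactly $L!$ pairs of a register and a pad.

The visible input of the circuit is $z$. Its hidden inputs, each with a unique valid binary encoding, are:

- the bit $v$;
- the sorted list describing $x\in T$;
- a pad for every register;
- a positive integer $\iota\le2Z$.

The circuit reads $w$ from its register. It checks that the encodings and pads are valid, that $|U|\equiv v\pmod Q$, and that the other registers hold the values $Y_i+4D$ given by Definition 1. It also checks that $\iota\le Z$ if $v=0$, and that $\iota\le Z\rho(x,w)$ if $v=1$.

The multiplicities of the states are then as required in Step 2. Given the state, the registers are independent uniform strings with the prescribed values.

**Its size.** The arithmetic on $U$, the check of the list, the computation of $Z\rho$ and the lookup of at most $D$ vectors $y_j$ from Lemma 1 take $\mathrm{poly}(m)$ gates. This exponent does not depend on $\gamma$. We fix $\gamma$ so that these parts have at most $r$ gates.

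Routing one vector $y_j$ to its copy $l$ takes $O(r\log r+mr)=O(mr)$ gates. Adding the routed vectors takes $O(D^2)$ gates per coordinate. Counting a register of length $L$ and checking its pad take $O(L\log L)$ gates.

The total size is $O(k^2mr)$. By Lemma 3, the string $(z,\xi)$ has length $M_1=O(k^5mr)$. Step 3 adds $rN=\kappa mr/4$ attributes.

**Density.** Each solution $(z,\xi)$ has exactly $B^{r-w}$ extensions in Step 3, and some solution has $w=0$. Hence
$$
\mathbb P(\Omega)\ge2^{-M_1}(B/2^N)^r\ge2^{-M_1}(N+1)^{-r}=2^{-O(k^5mr)}.
$$

**Parity.** By the same count and Lemma 3(i), the string $z$ of a uniform point of $\Omega$ has the following law. Draw a state from $\mu$, and fill the registers independently and uniformly, subject to their values. By (2), $V=v$.

Fix $g\in\mathcal G_k$. Given $z$, the blocks $(t_{i,j})_j$ are independent of each other and of $\xi$. The law of block $i$ depends only on $\sigma_i$. Together with Lemma 3(ii), this shows that $\mathbb E_\Omega[\mathbf 1_g\mid z]$ depends only on $z_S$, for a fixed set $S$ with $|S|\le2k=D$. It is therefore a combination of at most $2^D$ indicators $\mathbf 1\{z_S=s\}$, with coefficients in $[0,1]$.

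Consider a uniform register of length $L$ and value $j$. A specified pattern of $p$ ones and $p'$ zeros, in specified positions, has probability
$$
\frac{(j)_p\,(L-j)_{p'}}{(L)_{p+p'}},
$$
where $(\cdot)_p$ is the falling factorial. So the probability of $z_S=s$ given the state is a test divided by a positive integer.

Proposition 2 now gives, for large $\kappa$,
$$
\big|\mathbb E_\Omega[(2V-1)\mathbf 1_g]\big|
\le3(2D+1)(4r)^DB^{-r}
\le2^{O(\kappa^{3/2})-rN/2}
\le2^{-\kappa mr/12}. \qquad ∎
$$

*Proof of Theorem 1.* Let $\kappa$ be the largest integer with
$$
C_1(\log M+\kappa)\,2^{\kappa(\gamma+1)}\le M.
$$
Then $\kappa=\Theta(\log M)$ and $mr=\Theta(M/\log M)$, with absolute constants. Since $k^5\le\log M$, we have $k\le\sqrt\kappa$ for large $M$. The construction of Proposition 3 then applies and uses at most $M$ attributes.

Proposition 1 gives two halfspaces with
$$
\operatorname{dist}(h_0,h_1)\ge2^{-O(k^5M/\log M)},\qquad \Delta_k(h_0,h_1)\le2^{-\Omega(M)}.
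$$
Add irrelevant attributes until there are $M$. This preserves the distance and does not increase $\Delta_k$. ∎

## F Sample Complexity

*Proof of Theorem 2.* Put $L=\log(1/\varepsilon)$, $\ c_0=1/(4C^2)$, and
$$
M'=\Big\lfloor\frac{L\log L}{2Ck^5}\Big\rfloor .
$$
For small $\varepsilon$, the hypotheses give $M_0\le L\le M'\le M$ and $k^5\le\log M'$. Apply Theorem 1 in dimension $M'$, and add $M-M'$ irrelevant attributes. Since $\log M'\ge\log L$, the resulting halfspaces satisfy
$$
\operatorname{dist}(h_0,h_1)\ge2^{-L/2}>2\varepsilon,\qquad \Delta_k(h_0,h_1)\le\delta:=2^{-M'/C}.
$$

Fix the learner's internal randomness and its history. Its observation of the next example is a leaf of a decision tree with at most $2^{k+1}$ leaves. Each leaf is an event $\{a\in g,\ h(a)=y\}$ with $g\in\mathcal G_k$. The probabilities of this event under the two targets differ by at most $\delta$. The two laws of the observation are therefore within total variation distance $2^k\delta$.

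Coupling the examples one at a time shows that the two laws of the output are within total variation distance $n2^k\delta$.

No classifier is within distance $\varepsilon$ of both targets. So the event $\operatorname{dist}(\hat h,h_0)\le\varepsilon$ has probability at least $2/3$ under $h_0$ and at most $1/3$ under $h_1$. It follows that $n2^k\delta\ge1/3$.

Finally, $L\log L/k^5\ge4C^2L$, while $k\le\log L$. Hence, for all sufficiently small $\varepsilon$,
$$
\log n\ \ge\ \frac{M'}C-k-2\ \ge\ \frac{L\log L}{2C^2k^5}-k-3\ \ge\ \frac{c_0\,L\log L}{k^5}. \qquad ∎
$$
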